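# On the Exact Hardness of Learning Regular Expressions under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a regular expression gains when its input is diluted with uniformly random bits. We show that, with polynomially many such bits, plain expressions simulate NFAs, expressions with counting simulate context-free grammars, expressions with intersection simulate $\mathsf{SAC}^1$ circuits, and expressions with complement simulate arbitrary circuits. In each case the two classes are therefore equivalent for polynomial-time learning. The equivalences are unconditional. They hold with or without membership queries, both distribution-free and under the uniform distribution. In particular, the exponential succinctness gap between NFAs and regular expressions does not separate their learnability in any of these settings, and any one-way function makes expressions with complement hard to learn in all of them.

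## 1 Introduction

What can a short regular expression (RE) compute if its input is diluted with random bits? Hardness proofs routinely pad their inputs to make the target look small, and the target simply skips the padding. We show that an RE can instead use the padding as memory, even when nobody controls its content. This identifies the learning problem for each standard kind of RE with the learning problem for a classical model of computation, as listed in Table 1.

Our starting point is the work of Attias, Reyzin, Srebro and Vardi [2]. They study REs in four settings: PAC learning with or without membership queries (MQ), either distribution-free or under the uniform distribution. Under standard assumptions, they prove hardness for plain REs in three settings, and for REs with intersection or complement in all four. The remaining case, queries under the uniform distribution, is left open both for plain REs and for NFAs. They stress that hardness for automata does not automatically transfer to REs, because converting an automaton into an expression can take exponential size. They also ask whether this gap separates the learnability of NFAs and REs. We show that it does not, in any of the four settings.

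**Table 1.** In each of the four settings, the two classes in a row are both tractable or both hard. The expressions may be restricted to size $n^\alpha$ for any constant $\alpha>0$.

| Expressions | Equivalent class | Padding used | Reference |
|---|---|---|---|
| Plain | NFAs | random, interleaved | Theorem 4.3 |
| With counting | Context-free grammars | random, interleaved | Theorem 4.5 |
| With intersection | $\mathsf{SAC}^1$ circuits | arbitrary suffix | Theorem 5.2 |
| With complement | All Boolean circuits | arbitrary suffix | Theorem 5.2 |

- **Plain REs.** The two open cases of [2] are the same problem. Also, the known hardness results for DFAs and NFAs now transfer to REs.
- **Counting.** In [2], the operator $R^k$ serves to shorten repeated concatenations. For learning, it carries the full power of a pushdown stack.
- **Intersection.** The reduction from Boolean formulas in [2] extends to $\mathsf{SAC}^1$, where it becomes an equivalence.
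- **Complement.** Hardness with queries under the uniform distribution was proved in [2] from RSA, factoring Blum integers, or quadratic residuosity. Any one-way function suffices (Corollary 5.3).

The main difficulty lies in the first two rows under the uniform distribution. A distribution-free reduction may format its examples with delimiters and runs of known length. Here the examples must be exactly uniform, and the reduction must also answer queries on arbitrary strings. Lemma 4.1 meets both requirements.

## 2 REs and Other Representations

**Regular expressions.** Let $\Sigma=\{0,1\}$. We also write $\Sigma$ for the expression $(0\vee1)$, and $\lambda$ for the empty word. Plain expressions, denoted $\mathsf{RE}$, are built from $\emptyset$, $\lambda$ and letters by union, concatenation and star. The classes $\mathsf{RE}(\#)$, $\mathsf{RE}(\cap)$ and $\mathsf{RE}(\neg)$ respectively add counting $R^k$, intersection $R_1\wedge R_2$ and complement $\neg R$.

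**Size of expressions.** We use the measure of [2]. Each atom and each operator other than concatenation costs $1$, except that counting costs $|R^k|=|R|+\lceil\log k\rceil$. Outside $\mathsf{RE}(\#)$, a power abbreviates repeated concatenation. Logarithms are to base two.

**Automata, grammars and circuits.** We compare expressions with four classes.

- $\mathsf{NFA}$: nondeterministic finite automata, measured by the number of states.
- $\mathsf{CFG}$: grammars in Chomsky normal form, measured by the number of nonterminals.
- $\mathsf{CIRC}$: circuits of binary AND and OR gates over the input literals, measured by the number of gates.
- $\mathsf{SAC}$: layered circuits whose layer $0$ consists of the literals. A circuit of size $s$ has at most $\log s$ further layers of at most $s$ gates each. Each gate is an OR of terms $a\wedge b$, where $a$ and $b$ are possibly equal gates of the previous layer.

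Polynomial-size families in $\mathsf{SAC}$ are a normal form for non-uniform $\mathsf{SAC}^1$.

For any of the eight classes $\mathcal C$, let $\mathcal C_{n,s}$ be the set of concepts $c:\Sigma^n\to\{0,1\}$ with a representation of size at most $s$. The behavior of the representation on other lengths is unrestricted. We assume $n\ge1$ and $s\ge2$.

### 2.1 Inclusions and gaps

One direction of each equivalence is known.

**Fact 2.1.** *For some $s'=\mathrm{poly}(n,s)$,*
$$\mathsf{RE}_{n,s}\subseteq\mathsf{NFA}_{n,s'},\qquad \mathsf{RE}(\#)_{n,s}\subseteq\mathsf{CFG}_{n,s'},$$
$$\mathsf{RE}(\cap)_{n,s}\subseteq\mathsf{SAC}_{n,s'},\qquad \mathsf{RE}(\neg)_{n,s}\subseteq\mathsf{CIRC}_{n,s'}.$$

The first inclusion is Thompson's construction [18]. For the second, use one nonterminal per subexpression, implement $R^k$ by repeated squaring, and convert to Chomsky normal form. For the third, deciding whether a given $\mathsf{RE}(\cap)$ expression matches a given word is in $\mathsf{LOGCFL}$ [16], and $\mathsf{LOGCFL}\subseteq\mathsf{SAC}^1$ [19]. For the fourth, the same problem for $\mathsf{RE}(\neg)$ is solvable in polynomial time [10].

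Without padding, there are large gaps. Converting an automaton into a plain RE can take exponential size [7], and superpolynomial size even for finite languages [8].

Counting can also save an exponential factor on words of a single length. Let $R_0=\lambda$ and $R_{j+1}=(\bullet\vee\langle R_j\rangle)^2$, over a three-letter alphabet. For $x,y\in\{0,1\}^k$, the word
$$\bullet^{x_1}\langle\cdots\bullet^{x_k}\langle\ \rangle\bullet^{1-y_k}\cdots\rangle\bullet^{1-y_1}$$
matches $R_k$ exactly when $x=y$. For even $k$, the vectors of weight $k/2$ thus give a fooling set among words of length $3k$. An NFA that is correct on this length needs $\binom{k}{k/2}$ states, while $|R_k|=O(k)$. The exponent remembers how many letters were read before entering a subexpression, which is the effect we use in Section 4.2.

## 3 Learning Models

**PAC learning and membership queries.** A learner is given $n,s,\epsilon,\delta$ and examples $(x,c(x))$, where $c\in\mathcal C_{n,s}$ and $x\sim\mathcal D$. With probability at least $1-\delta$ it must output an efficiently evaluable hypothesis, of any form, whose error under $\mathcal D$ is at most $\epsilon$. With membership queries, it may also request $c(x)$ for any $x\in\Sigma^n$.

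A *setting* specifies whether queries are allowed, and whether $\mathcal D$ is arbitrary or uniform. A class is *tractable* in a setting if it has a learner running in time $\mathrm{poly}(n,s,1/\epsilon,1/\delta)$. A *$\gamma$-weak* learner need only reach error $1/2-\gamma$.

**Random padding.** A *padding scheme* $\pi$ assigns to each $w\in\Sigma^N$ one of two things:

- a constant in $\{0,1\}$, in which case $w$ is *void*;
- positions $i_1<\dots<i_n$, in which case $w$ is *valid*.

Changing the bits of a valid $w$ at its assigned positions must not change $\pi(w)$. We write $w[x]$ for the result of writing $x\in\Sigma^n$ in those positions, and set $w[x]=w$ if $w$ is void. The padded concept $c^\pi$ equals $c(w_{i_1}\cdots w_{i_n})$ on valid strings and the assigned constant on void strings.

**Definition 3.1.** A class $\mathcal M$ *pads into* a class $\mathcal R$ if there is a polynomial $p=p(n,s,1/\eta)$ such that the following holds. For all $n,s$, all $\eta\in(0,1/2]$ and all $N\ge p$, there is a scheme $\pi$ on $\Sigma^N$ for which:

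1. $\pi(w)$ is computable in polynomial time from $w,n,s,1/\eta$;
2. at most an $\eta$ fraction of strings are void;
3. $c^\pi\in\mathcal R_{N,p}$ for every $c\in\mathcal M_{n,s}$.

Note that the scheme does not depend on the target $c$.

**Lemma 3.2 (Padding Preserves Learnability).** *Suppose that $\mathcal R_{n,s}\subseteq\mathcal M_{n,\mathrm{poly}(n,s)}$ and that $\mathcal M$ pads into $\mathcal R$. Then, in each of the four settings and for every constant $\alpha>0$, the following are equivalent:*

1. *$\mathcal M$ is tractable.*
2. *$\mathcal R$ is tractable.*
3. *The members of $\mathcal R$ of size at most $n^\alpha$ are tractable.*

*Moreover, for constant $\gamma\in(0,1/2)$, a polynomial-time $\gamma$-weak learner for the class in (3) gives a polynomial-time $\gamma/4$-weak learner for $\mathcal M$.*

**Proof.** The implications $(1)\Rightarrow(2)\Rightarrow(3)$ are immediate. For the converse, suppose that a learner $\mathcal L$ for the class in (3) reaches error $\epsilon'$. Fix $\eta\le1/2$ and $\tau\le1$, and let $N=\lceil\max(p,p^{1/\alpha})\rceil$. For $c\in\mathcal M_{n,s}$, the concept $c^\pi$ has size at most $N^\alpha$.

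Run $\mathcal L$ on $c^\pi$ under the distribution $\mathcal D'$ of $w[x]$, where $x\sim\mathcal D$ and $w$ is uniform and independent of $x$. Each example for $c^\pi$ can be produced from one example for $c$. Each query to $c^\pi$ can be answered with at most one query to $c$. The valid strings are partitioned into classes $\{w[x]:x\in\Sigma^n\}$ of size $2^n$. Hence $\mathcal D'$ is exactly uniform whenever $\mathcal D$ is.

Let $h$ be the output of $\mathcal L$, and put $h_w(x)=h(w[x])$. If $h$ has error at most $\epsilon'$, then the error of $h_w$ under $\mathcal D$, averaged over valid $w$, is at most $e=\min\{1,\epsilon'/(1-\eta)\}$. By Markov's inequality, at least a $\tau/4$ fraction of the valid $w$ give error at most $e+\tau/3$.

Draw $O(\tau^{-1}\log(2/\delta))$ uniform strings $w$. For each valid one, estimate the error of $h_w$ to within $\tau/3$ on fresh examples, and return the best. Allotting failure probability $\delta/3$ to each of the three randomized stages, we obtain error at most $\epsilon'/(1-\eta)+\tau$ with probability at least $1-\delta$.

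For $(3)\Rightarrow(1)$, take $\eta=1/2$, $\epsilon'=\epsilon/4$ and $\tau=\epsilon/2$. For weak learning, take $\epsilon'=1/2-\gamma$, $\eta=\gamma$ and $\tau=\gamma/4$. ∎

We call $\mathcal R$ and $\mathcal M$ *equivalent for learning* when the conclusion of Lemma 3.2 holds.

## 4 Plain REs and REs with Counting

Both results of this section rest on one lemma, which runs an automaton alongside an expression without using intersection.

### 4.1 Plain REs and NFAs

Fix a finite alphabet $\Delta\supseteq\{0,1\}$. For $u\in\Delta^\star$, let $\mathrm{bits}(u)$ be the subsequence of letters of $u$ that lie in $\{0,1\}$.

An *$(n,P)$-layered automaton* is an NFA over $\Delta$ whose states are divided into layers $0,\dots,nP$, with all transitions going from one layer to the next. It has one initial state, in layer $0$, and one final state, in layer $nP$. A transition into layer $i$ is labeled by a bit if and only if $P$ divides $i$.

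**Lemma 4.1 (Running an Automaton on Random Padding).** *For all $n,P,t$ and $\eta\in(0,1/2]$ there is $N_0=\mathrm{poly}(n,P,t,1/\eta)$ such that, for each $N\ge N_0$, there is a polynomial-time computable padding scheme $\pi$ on $\Sigma^N$ with void fraction at most $\eta$ and the following property.*

*Let $\mathcal A$ be any $(n,P)$-layered automaton with at most $t$ states, and let $E$ be any expression over $\Delta$, plain or with counting. Define*
$$c(x)=1\iff x=\mathrm{bits}(u)\text{ for some }u\in L(\mathcal A)\cap L(E).$$
*Then $c^\pi$ is represented by an expression over $\Sigma$ of size $|E|\cdot\mathrm{poly}(n,P,t,1/\eta)$. This expression is plain if $E$ is plain, and belongs to $\mathsf{RE}(\#)$ otherwise.*

The proof is in Appendix A, and its idea is as follows. A random string splits uniquely into *records*. Each record consists of some number $g$ of short tokens, a rare marker, and one data bit. For every transition we build a subexpression that reads from the inside of one record to the inside of the next. Two consecutive subexpressions must agree on a state, although all they share is the place where one stops and the other starts. The first reads $a$ tokens of the record and the second reads $b$, and neither knows $g=a+b$.

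We let the first announce state $q$ by choosing $a$ in a set $A_q$. The second claims state $q'$ by requiring that $b\bmod M$ lie in a set $B_{q'}$. For a polynomially large $M$, we construct these sets so that
$$A_q+B_q=\mathbb Z_M\ \text{ for every }q,\qquad\text{while}\qquad\bigcup_{q\ne q'}(A_q+B_{q'})\ \text{ has small density in }\mathbb Z_M.$$
In a typical record, every state can then be passed correctly and none can be passed incorrectly. A second expression accepts all strings that have an atypical record. This makes the answers to queries on those strings independent of the target.

**Lemma 4.2 (NFA → RE Translation with Padding).** *$\mathsf{NFA}$ pads into $\mathsf{RE}$.*

**Proof.** Unroll an $s$-state NFA into $n+1$ layers. Merge the initial states of the first layer into one state, and likewise the final states of the last layer. The result is an $(n,1)$-layered automaton with at most $t=(n+1)s$ states that accepts the same words of length $n$. Apply Lemma 4.1 with $E=\Sigma^\star$. ∎

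Together with Fact 2.1 and Lemma 3.2, this gives the first row of Table 1.

**Theorem 4.3 (Equivalence of Learning REs and NFAs).** *$\mathsf{RE}$ and $\mathsf{NFA}$ are equivalent for learning. In particular, plain REs are tractable with membership queries under the uniform distribution if and only if NFAs are.*

For example, the uniform-distribution hardness theorem for plain REs in [2] now follows from the corresponding theorem of Daniely and Vardi for DFAs [5]. Similarly, the hardness of NFAs proved by Angluin and Kharitonov [1] shows that plain REs are hard to learn distribution-free with queries under RSA, factoring Blum integers, or quadratic residuosity.

### 4.2 Counting and context-free grammars

We next use the expression $E$ in Lemma 4.1 as a stack, and the automaton as the finite control.

**Lemma 4.4 (CFG → $\mathsf{RE}(\#)$ Translation with Padding).** *$\mathsf{CFG}$ pads into $\mathsf{RE}(\#)$.*

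**Proof.** Identify the nonterminals with numbers in $\{1,\dots,s\}$, and let $S$ be the start symbol. Let $\Delta$ consist of $0$, $1$, an idle letter $\square$, a letter $\bullet$, and the four brackets $[\,,\ ],\ \langle\,,\ \rangle$. Put
$$\mathrm{push}(Z)=[\,\bullet^{Z}\langle\,,\qquad\mathrm{pop}(Z)=\rangle\bullet^{s-Z}\,].$$
The *transcripts* of a nonterminal $X$ are defined inductively, for any $i\ge0$:

- $\square^ib$, for a rule $X\to b$;
- $\square^i\,\mathrm{push}(Z)\,u\,\mathrm{pop}(Z)\,v$, for a rule $X\to YZ$, a transcript $u$ of $Y$ and a transcript $v$ of $Z$.

Thus $X$ derives $x$ exactly when $x=\mathrm{bits}(u)$ for a transcript $u$ of $X$.

**The automaton and the expression.** The automaton $\mathcal A_0$ has a state for each nonterminal and a final state $\mathsf{done}$. Its initial state is $S$, and it has these labeled paths:

- $X\to X$ on $\square$, for every $X$;
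- $X\to\mathsf{done}$ on $b$, for each rule $X\to b$;
- $X\to Y$ on $\mathrm{push}(Z)$, for each rule $X\to YZ$;
- $\mathsf{done}\to Z$ on $\mathrm{pop}(Z)$, for every $Z$.

With private intermediate states on each path, it has $O(s^4)$ states. Define
$$E_0=(0\vee1\vee\square)^\star,\qquad E_{j+1}=\Big(0\vee1\vee\square\vee[\,\big(\bullet\vee\langle E_j\rangle\big)^{s+1}\,]\Big)^\star .$$
Since $E_j$ occurs once in $E_{j+1}$, we have $|E_n|=O(n\log s)$. Call the $s+1$ factors matched under the exponent *items*.

**Transcripts are accepted.** By induction, every transcript of $X$ labels a path from $X$ to $\mathsf{done}$. The word $\mathrm{push}(Z)\,u\,\mathrm{pop}(Z)$ encloses $Z+1+(s-Z)=s+1$ items. So, by induction on length, a transcript with at most $j$ applications of binary rules lies in $L(E_j)$. A transcript with $n$ bits has $n-1$ such applications, and hence lies in $L(E_n)$.

**Only transcripts are accepted.** We show by induction on $|u|$ that if $u\in L(E_j)$ for some $j$, and $u$ labels a path from $X$ to $\mathsf{done}$, then $u$ is a transcript of $X$. Deleting leading idle letters preserves both hypotheses, so assume there are none.

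If $u$ starts with a bit $b$, then $X\to b$ is a rule and the path moves to $\mathsf{done}$. Any further letter would be $\rangle$, which cannot start a factor of the outer star in $E_j$. Hence $u=b$.

Otherwise the path starts with $\mathrm{push}(Z)$, for a rule $X\to YZ$. The first factor of $u$ in $E_j$ then begins with $[\,\bullet^Z\langle u_1\rangle$, where $u_1\in L(E_{j-1})$. The automaton reads $\rangle$ only from $\mathsf{done}$, as the first letter of some $\mathrm{pop}(Z')$. So $u_1$ labels a path from $Y$ to $\mathsf{done}$. Since $]$ cannot start an item, the first factor is exactly $\mathrm{push}(Z)\,u_1\,\mathrm{pop}(Z')$. Counting its items gives $Z+1+s-Z'=s+1$, so $Z'=Z$. The remaining suffix $v$ lies in $L(E_j)$ and labels a path from $Z$ to $\mathsf{done}$. The induction hypothesis applies to $u_1$ and $v$.

**Layering.** Let $P=n(s+2)+1$, and consider a transcript with $n$ bits and no idle letters. It ends with a bit. Before its first bit, and between consecutive bits, there are at most one pop and $n-1$ pushes, hence at most $P-1$ letters. By inserting idle letters directly before each bit, we can place the $i$-th bit at position $iP$.

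Unroll $\mathcal A_0$ for $nP$ steps. Keep only the bit transitions at steps divisible by $P$, and only the other transitions elsewhere. The resulting $(n,P)$-layered automaton $\mathcal A$ has at most $t=\mathrm{poly}(n,s)$ states. By the above, $S$ derives $x\in\Sigma^n$ exactly when $x=\mathrm{bits}(u)$ for some $u\in L(\mathcal A)\cap L(E_n)$. Apply Lemma 4.1. ∎

Fact 2.1 and Lemma 3.2 now give the second row of Table 1.

**Theorem 4.5 (Equivalence of Learning $\mathsf{RE}(\#)$ and CFGs).** *$\mathsf{RE}(\#)$ and $\mathsf{CFG}$ are equivalent for learning.*

We may increase $s$ so that $s+1$ is a power of two. The theorem therefore holds even if the only form of counting is squaring.

### 4.3 Comparison to earlier work

Lemma 3.2 is a randomized form of the prediction-preserving reductions of Pitt and Warmuth [17]. Accepting all malformed strings, so that queries can be simulated, is an idea of Angluin and Kharitonov [1].

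The closest results concern *matching*, where the expression and the word are both given. Matching is $\mathsf{NL}$-complete for plain REs [11], $\mathsf{LOGCFL}$-complete with intersection [16], and $\mathsf P$-complete with complement [15]. Nogami, Nakamura and Terauchi recently proved $\mathsf{LOGCFL}$-completeness with squaring [13]. In view of these results, the distribution-free parts of Table 1 are to be expected. However, a reduction for matching is free to design the word, so these results do not address uniformly random inputs. They also place counting and intersection in the same class, whereas on random inputs we obtain grammars for one and circuits for the other.

Encoding a state by the place where a run of padding letters is cut is an old device from morphic characterizations of regular languages [4]. There the length of the run is known. Lemma 4.4 follows the pattern of the Chomsky–Schützenberger theorem [3], which intersects a bracket language with a regular one. Finally, the abstracts of recent preprints on generalized star height [14] describe carrying out a finite computation with a prefix code of word pieces and a "finite clock". That description suggested the modular counting in Lemma 4.1. Those results allow complement and bound star height, while we need polynomial size without complement.

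## 5 REs with Intersection or Complement

With intersection or complement, an expression can test the length of the prefix it has read. The content of the padding is then irrelevant. In this section every string is valid, and the input $x$ occupies its first $n$ positions. The next lemma is an analogue of Petersen's hardness results [15, 16] in which the word is the unencoded input followed by an arbitrary suffix.

**Lemma 5.1 (Circuit → $\mathsf{RE}(\cap)$ / $\mathsf{RE}(\neg)$ Translation).** *Let $c\in\mathsf{SAC}_{n,s}$, or respectively $c\in\mathsf{CIRC}_{n,s}$. There is an expression $R_c$ in $\mathsf{RE}(\cap)$, or respectively $\mathsf{RE}(\neg)$, of size $\mathrm{poly}(n,s)$ such that*
$$xy\in L(R_c)\iff c(x)=1$$
*for all $x\in\Sigma^n$ and all $y$ of length at least $\mathrm{poly}(n,s)$.*

**Proof.** We use $K=\mathrm{poly}(n,s)$ *cells*, numbered in the order in which they are allocated below. Cell $i$ corresponds to the prefix of length
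$$\ell_i=n+i+2Ki^2.$$
For $i<j$, the difference $\ell_j-\ell_i$ determines $j-i$, by reduction modulo $2K$, and then $j^2-i^2$. Hence it determines the pair $(i,j)$.

An expression $R$ *stores* functions $(f_i)_{i\in I}$ if
$$L(R)=\bigcup_{i\in I}\{w\in\Sigma^{\ell_i}:f_i(w_1\cdots w_n)=1\}.$$
For a set $I$ of cells, and a set $W$ of pairs $(i,j)$ with $i<j$, put
$$\mathrm{Len}_I=\bigvee_{i\in I}\Sigma^{\ell_i},\qquad D_W=\bigvee_{(i,j)\in W}\Sigma^{\ell_j-\ell_i}.$$
Suppose that $R$ stores $(f_i)_{i\in I}$, and that $w\in\Sigma^{\ell_j}$ begins with $x$. Since the differences are distinct,
$$w\in L(R\,D_W)\iff f_i(x)=1\text{ for some }i\in I\text{ with }(i,j)\in W.\tag{1}$$
The literal "$x_k=b$" is stored in cell $i$ by $\Sigma^{k-1}b\,\Sigma^{\ell_i-k}$. A union of such expressions stores all literals in cells $1,\dots,2n$.

**Intersection.** Suppose that $R$ stores one layer of the circuit in cells $I$. Allocate a set $J$ of new cells, one cell $j_{ab}$ for each pair $a,b\in I$. Then allocate a set $I'$ of new cells for the gates of the next layer. Let
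$$W_1=\{(a,j_{ab})\},\qquad W_2=\{(b,j_{ab})\},\qquad W_3=\{(j_{ab},g):a\wedge b\text{ is a term of }g\}.$$
By (1), the expression $R'=(R\,D_{W_1})\wedge(R\,D_{W_2})\wedge\mathrm{Len}_J$ stores $f_a\wedge f_b$ in cell $j_{ab}$. By (1) again, $(R'D_{W_3})\wedge\mathrm{Len}_{I'}$ stores the next layer. Its size is $2|R|+\mathrm{poly}(n,s)$. There are at most $\log s$ layers, so the final size is polynomial.

**Complement.** De Morgan's law provides intersection at constant additive cost. Process the gates in topological order, and suppose that $R$ stores $f_1,\dots,f_{j-1}$. Then $\neg R\wedge\mathrm{Len}_{\{1,\dots,j-1\}}$ stores their negations. If $f_j=f_a\vee f_b$, then by (1) the expression
$$\Big(R\,\big(\lambda\vee D_{\{(a,j),(b,j)\}}\big)\Big)\wedge\mathrm{Len}_{\{1,\dots,j\}}$$
stores $f_1,\dots,f_j$. For an AND gate, negate all stored functions, add an OR gate, and negate again. Each step uses the preceding expression only once. So each gate adds $\mathrm{poly}(n,s)$ to the size.

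In both cases, if $R$ stores the output in cell $o$, take $R_c=(R\wedge\Sigma^{\ell_o})\Sigma^\star$. It is correct on all words of length at least $\ell_K$. ∎

Thus $\mathsf{SAC}$ pads into $\mathsf{RE}(\cap)$, and $\mathsf{CIRC}$ pads into $\mathsf{RE}(\neg)$. Fact 2.1 and Lemma 3.2 give the last two rows of Table 1.

**Theorem 5.2 (Equivalence of Learning Extended REs and Circuits).** *$\mathsf{RE}(\cap)$ and $\mathsf{SAC}$ are equivalent for learning, and so are $\mathsf{RE}(\neg)$ and $\mathsf{CIRC}$.*

In particular, if any class of polynomial-size circuits is hard in a setting, then so is $\mathsf{RE}(\neg)$. This removes the number-theoretic assumptions that [2] inherits from Kharitonov [12].

**Corollary 5.3 (Hardness of $\mathsf{RE}(\neg)$ from One-Way Functions).** *Assume that one-way functions exist. For every constant $\alpha>0$ and every inverse-polynomial $\gamma$, no polynomial-time algorithm $\gamma$-weakly learns $\mathsf{RE}(\neg)$ expressions of size at most $n^\alpha$ with membership queries under the uniform distribution.*

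**Proof.** The scheme of this section has no void strings. The reduction in Lemma 3.2 therefore applies with $\eta=0$, with a length $N=\mathrm{poly}(n,s)$ independent of $\gamma$, and with $\tau=\gamma(N)/2$. It yields a polynomial-time weak learner for circuits with inverse-polynomial advantage.

One-way functions imply pseudorandom functions computable by polynomial-size circuits [6, 9]. Run the learner on an oracle, and test its hypothesis at a fresh uniform point. With $\delta$ a sufficiently small inverse polynomial, the test has inverse-polynomial advantage on a pseudorandom function. On a random function its advantage is negligible. This contradicts pseudorandomness. ∎

## 6 Discussion and Open Questions

Attias et al. [2] argue that learnability depends on the size measure of a representation, and not on the family of languages it defines. Our results refine this view. For polynomial-time learning, the measure matters only up to padding, and random padding suffices. Up to such padding, the gap between NFAs and plain REs disappears. Adding counting, on the other hand, turns the problem into that of learning context-free grammars, although every expression still defines a regular language.

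We have not decided whether plain REs are tractable with queries under the uniform distribution. By Theorem 4.3, a hardness proof may now use arbitrary NFAs, and an algorithm for REs would have to handle them too.

For plain REs and counting, our reduction leaves an inverse-polynomial fraction of void strings, whose labels are easy to predict. It therefore transfers weak learning with constant advantage, but not with every inverse-polynomial advantage. It remains open whether REs and NFAs differ in that regime.

## References

[1] D. Angluin and M. Kharitonov. When won't membership queries help? *STOC*, 1991.

[2] I. Attias, L. Reyzin, N. Srebro and G. Vardi. On the hardness of learning regular expressions. *ALT*, 2026. arXiv:2510.04834.

[3] N. Chomsky and M.-P. Schützenberger. The algebraic theory of context-free languages. In *Computer Programming and Formal Systems*, 1963.

[4] K. Culik II, F. Fich and A. Salomaa. A homomorphic characterization of regular languages. *Discrete Applied Mathematics*, 1982.

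[5] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

[6] O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *Journal of the ACM*, 1986.

[7] H. Gruber and M. Holzer. Finite automata, digraph connectivity, and regular expression size. *ICALP*, 2008.

[8] H. Gruber and J. Johannsen. Optimal lower bounds on regular expression size using communication complexity. *FoSSaCS*, 2008.

[9] J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

[10] J. Hopcroft and J. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

[11] T. Jiang and B. Ravikumar. A note on the space complexity of some decision problems for finite automata. *Information Processing Letters*, 1991.

[12] M. Kharitonov. Cryptographic hardness of distribution-specific learning. *STOC*, 1993.

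[13] T. Nogami, Y. Nakamura and T. Terauchi. Hardness of regular expression matching with extensions. arXiv:2601.03020, 2026.

[14] OpenAI. Generalized star height at most four; Generalized star height at most three. Preprints, github.com/openai/math, 2026.

[15] H. Petersen. Decision problems for generalized regular expressions. *DCAGRS*, 2000.

[16] H. Petersen. The membership problem for regular expressions with intersection is complete in LOGCFL. *STACS*, 2002.

[17] L. Pitt and M. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 1990.

[18] K. Thompson. Regular expression search algorithm. *Communications of the ACM*, 1968.

[19] H. Venkateswaran. Properties that characterize LOGCFL. *Journal of Computer and System Sciences*, 1991.

## Appendix A. Running an Automaton on Random Padding

**Proof of Lemma 4.1.** Let $m=nP$. Name the states of $\mathcal A$ by elements of $\{1,\dots,t\}$, with initial state $q_0$ and final state $q_{\mathrm f}$. Set
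$$k=\left\lceil\log\frac{4t^2(m+1)}{\eta}\right\rceil,\qquad M=4^{8k},\qquad r=1+\log M.$$
Then $M=\mathrm{poly}(m,t,1/\eta)$.

**State encodings.** Greedily choose strings $z_1,\dots,z_t\in\{0,1\}^{4k}$ at pairwise Hamming distance at least $k$. Each chosen string excludes at most
$$\sum_{i\le k}\binom{4k}{i}\le2^{4kH(1/4)}\le2^{13k/4}$$
candidates, where $H$ is the binary entropy function. Hence at least $2^{3k/4}\ge t$ strings can be chosen, in time $\mathrm{poly}(M)$. Let
$$S_q=\{2j+z_q[j]:0\le j<4k\}\subseteq\{0,\dots,8k-1\}.$$
Then $|S_{q'}\setminus S_q|\ge k$ whenever $q\ne q'$.

Write the numbers $0,\dots,M-1$ with $8k$ digits in base $4$. Let $A_q$ contain those whose digits vanish outside $S_q$, and let $B_q$ contain those whose digits vanish inside $S_q$. Splitting the digits of $g\bmod M$ shows that
$$g\in A_q+B_q+M\mathbb N\qquad\text{for every state }q\text{ and every integer }g\ge0,\tag{2}$$
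where $\mathbb N$ includes zero.

Define the set of *forbidden* residues
$$F=\{(a+b)\bmod M:\ a\in A_q,\ b\in B_{q'},\ q\ne q'\}.$$
Fix $q\ne q'$, $a\in A_q$ and $b\in B_{q'}$. At every position in $S_{q'}\setminus S_q$, both $a$ and $b$ have digit $0$. The digit of $a+b$ there is the incoming carry, which is $0$ or $1$. At most a $2^{-k}$ fraction of residues have such digits at all these positions. Therefore
$$|F|\le t^22^{-k}M\le\frac{\eta M}{4(m+1)}.\tag{3}$$

**Records.** Let $T=1\vee01\vee\dots\vee0^{r-1}1$. A *record* is a word matching $T^g\,0^r\,\Sigma$ for some $g\ge0$. We call $g$ its *gap* and its last letter its *data bit*.

The words of $L(T)$, together with $0^r$, form a complete prefix code. So each record has a unique gap, and no record is a proper prefix of another. Every word therefore factors uniquely into records, followed by a remainder that does not begin with a record. Changing data bits affects neither this factorization nor the gaps.

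**The padding scheme.** Given $w\in\Sigma^N$, inspect its first $m+1$ records, or all of its records if there are fewer.

1. If an inspected gap lies in $F$ modulo $M$, then $w$ is void with constant $1$.
2. Otherwise, if there are fewer than $m+1$ records, then $w$ is void with constant $0$.
3. Otherwise $w$ is valid. Its positions are those of the data bits of records $P,2P,\dots,nP$.

This is a polynomial-time computable padding scheme, and it depends on neither $\mathcal A$ nor $E$.

**The fraction of void strings.** View $w$ as a prefix of an infinite uniform sequence. The gap of each record is geometric, with $\Pr[g=j]=\rho(1-\rho)^j$ for $\rho=2^{-r}=1/(2M)$. For $0\le z<M$, the probability that $g\equiv z\pmod M$ is proportional to $(1-\rho)^z$, which lies in $[1/2,1]$. Each residue thus has probability at most $2/M$. By (3), the probability that one of the first $m+1$ gaps is forbidden is at most $\eta/2$.

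A record contains $1/\rho=2M$ codewords in expectation, each of length at most $r$. Its expected length is therefore at most $2Mr+1$. Take
$$N_0=\lceil2(m+1)(2Mr+1)/\eta\rceil.$$
By Markov's inequality, the first $m+1$ records fail to fit in $N\ge N_0$ letters with probability at most $\eta/2$. So the void fraction is at most $\eta$.

**Construction of the expression.** All powers introduced in this construction are written out as concatenations. For each state $q$, define
$$\mathrm{Send}_q=\bigvee_{a\in A_q}T^a,\qquad\mathrm{Recv}_q=\Big(\bigvee_{b\in B_q}T^b\Big)(T^M)^\star\,0^r.$$
For $\sigma\in\Delta$, let $\hat\sigma=\sigma$ if $\sigma$ is a bit, and $\hat\sigma=\Sigma$ otherwise. Obtain $\widehat E$ from $E$ by replacing every occurrence of a letter $\sigma$ with
$$\bigvee_{(q,\sigma,q')\text{ a transition of }\mathcal A}\mathrm{Recv}_q\ \hat\sigma\ \mathrm{Send}_{q'},$$
where an empty union is $\emptyset$. Finally, let $R=R_{\mathrm{run}}\vee R_{\mathrm{void}}$, where
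$$R_{\mathrm{run}}=\mathrm{Send}_{q_0}\ \widehat E\ \mathrm{Recv}_{q_{\mathrm f}}\ \Sigma\,\Sigma^\star,$$
$$R_{\mathrm{void}}=\Big(\bigvee_{i=0}^m(T^\star0^r\Sigma)^i\Big)\Big(\bigvee_{z\in F}T^z\Big)(T^M)^\star\,0^r\,\Sigma\,\Sigma^\star.$$

**The size of $R$.** We have $|T|=O(r^2)$, so $\mathrm{Send}_q$ and $\mathrm{Recv}_q$ have size $O(M^2r^2)$. Each letter labels at most $t^2$ transitions, which gives $|\widehat E|=O(|E|\,t^2M^2r^2)$. Also $|R_{\mathrm{void}}|=O((m^2+M^2)r^2)$. Hence $|R|=|E|\cdot\mathrm{poly}(m,t,1/\eta)$, independently of $N$. The only counting operators in $R$ are those of $E$.

**Analysis (matches of $R_{\mathrm{run}}$).** The expression $R_{\mathrm{void}}$ matches exactly the strings in case 1 of the scheme, so $R$ agrees with $c^\pi$ on them. Fix any other $w\in\Sigma^N$, and let $g_1,g_2,\dots$ be its gaps.

Substitution commutes with union, concatenation, star and powers. By the uniqueness of the factorization into records, $w\in L(R_{\mathrm{run}})$ if and only if there are $j\ge0$ and transitions $e_i=(p_i,\sigma_i,q_i)$, for $1\le i\le j$, such that:

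- (a) $\sigma_1\cdots\sigma_j\in L(E)$;
- (b) $w$ has at least $j+1$ records, and the $i$-th data bit matches $\hat\sigma_i$ for $i\le j$;
- (c) $g_i\in A_{q_{i-1}}+B_{p_i}+M\mathbb N$ for $1\le i\le j+1$, where $p_{j+1}=q_{\mathrm f}$.

These conditions do not yet require the transitions to form a path.

**Analysis (completeness).** Suppose that $c^\pi(w)=1$. Then $w$ is valid, and its assigned positions spell $\mathrm{bits}(u)$ for some $u\in L(\mathcal A)\cap L(E)$. Take $j=m$, and let $e_1,\dots,e_m$ be an accepting run on $u$. Condition (a) holds because $u\in L(E)$. Condition (b) holds because the bits of $u$ occur exactly at positions $P,2P,\dots,nP$. Condition (c) follows from (2), since $p_i=q_{i-1}$ for all $i$. Hence $w\in L(R)$.

**Analysis (soundness).** Suppose that (a), (b) and (c) hold. For $i\le\min(j,m)+1$, the residue of $g_i$ is not forbidden, so (c) forces $p_i=q_{i-1}$. Thus $e_1,\dots,e_{\min(j,m)}$ is a path from $q_0$.

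If $j>m$, then $e_{m+1}$ leaves $q_m$. This is impossible, because $q_m$ lies in the last layer. So $j\le m$, and $q_j=p_{j+1}=q_{\mathrm f}$ forces $j=m$.

By (b), $w$ has at least $m+1$ records and is therefore valid. The word $u=\sigma_1\cdots\sigma_m$ lies in $L(\mathcal A)\cap L(E)$, and by (b) the assigned positions of $w$ spell $\mathrm{bits}(u)$. Hence $c^\pi(w)=1$.

**Conclusion.** The expression $R$ agrees with $c^\pi$ on every string in $\Sigma^N$, and it has the required size. ∎
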